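# Robust Estimation of Item Parameters via Matrix-Valued Density Power Weights: Minimax Rates for Long Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence-based estimators limit the damage that aberrant respondents do to item calibration, but their theory does not say how small the damage can be made. This study answers that question for binary item response models with a fixed number of traits and a known smooth link, including the two-parameter logistic model and its multidimensional version. We assume bounded item parameters, nondegenerate slopes, and an unknown ability distribution with bounded density and second moment. Each of $I$ respondents answers $J$ items and, independently with probability $\varepsilon$, follows an arbitrary response distribution. For any fixed integer $r\ge1$ and $\varepsilon$ bounded away from $1/2$, we construct a polynomial-time estimator whose root-mean-square error after linking is
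$$O\big(\varepsilon/\sqrt J+1/\sqrt I+J^{-(r+1)/2}\big).$$
A lower bound shows that this rate is minimax whenever $I\le J^{r+1}$. Thus the effect of a fixed proportion of aberrant respondents vanishes as the test grows longer, whatever their behavior. The estimator does not use $\varepsilon$. It replaces the scalar hyperparameter of density power weighting by a matrix learned from the data. When aberrant respondents form a majority, with $\varepsilon$ bounded away from $1$, its first stage still returns a list of bounded length that, with high probability, contains a calibration with error $O(1/\sqrt J+1/\sqrt I)$.

## 1 Introduction

Item response theory (IRT) is useful only to the extent that its item parameters are estimated accurately. Calibration samples, however, contain people who guess, answer carelessly, or have seen the items beforehand, and the analyst rarely knows which behaviors are present.

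One remedy is to remove or downweight respondents according to person-fit statistics (Meijer & Sijtsma, 2001; Hong & Cheng, 2019). Another is to change the estimation criterion. Itaya and Hayashi (2025) did this for the one-parameter logistic model (1PLM) with normal abilities, using density power divergence (DPD; Basu et al., 1998) and $\gamma$-divergence (Fujisawa & Eguchi, 2008). They proved convergence to a pseudo-true value, without bounding its distance from the true parameter. Their simulations deteriorated on longer tests, and they left open the choice of hyperparameters, computation for long tests, and richer models. Welz (2026) obtained maximum-bias bounds for minimum-disparity estimators in categorical models, with asymptotics for a fixed sample space.

A separate literature studies the contamination model of Huber (1964) in high dimensions. Polynomial-time algorithms attain Euclidean error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ for the mean of a binary product distribution (Diakonikolas et al., 2016). They attain the optimal $O(\varepsilon)$ for Gaussian and certain symmetric distributions (Diakonikolas et al., 2018, 2023). These results do not cover IRT. There, a response pattern follows an unknown continuous mixture of skewed product distributions, and its covariance has eigenvalues of order $J$.

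This study determines the best possible robustness for item calibration. Under the conditions of Section 1.1, with $\varepsilon$ bounded away from $1/2$ and $I$ at most a fixed power of $J$, the minimax root-mean-square error (RMSE) after linking has order
$$\frac{\varepsilon}{\sqrt J}+\frac1{\sqrt I}.$$
One polynomial-time estimator attains it without knowing $\varepsilon$ or the ability distribution. If also $I\le J/\varepsilon^2$, contamination does not affect the rate at all. By contrast, no scalar hyperparameter makes the per-item gross-error sensitivity of the existing divergence estimators vanish as $J$ grows. We know of no published result giving this rate for two-parameter or multidimensional models.

The construction draws on several earlier ideas. The first stage fits one parameter vector per respondent, as in Charikar et al. (2017). It combines greedy low-rank fitting (Shalev-Shwartz et al., 2011), filtering within a subspace (Diakonikolas et al., 2021), and consensus selection (Fischler & Bolles, 1981). The second stage compares real with simulated data, as in Gao et al. (2019). It needs only a stationary point, as in Cheng et al. (2020), and bounds bias through second moments, as in Diakonikolas et al. (2018). The effect of estimating abilities is removed by the iterated bootstrap (Hall & Martin, 1988; Koltchinskii & Zhilova, 2021).

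The rest of this section specifies the model. Section 2 defines the estimator, Section 3 proves the upper and lower bounds, and Section 4 discusses limitations. Two lemmas are proved in the Appendix.

### 1.1 IRT Model

Fix the number of traits $K\ge1$, and put $d=K+1$ and $z(\theta)=(1,\theta^\top)^\top$. Let $g:\mathbb R\to(0,1)$ be a known, infinitely differentiable link with $0<g'\le1$, applied to vectors coordinatewise. Write $\mathrm{Ber}(p)$ for the law of independent Bernoulli variables with mean vector $p$.

The true item parameters form a $J\times d$ matrix $M^*=[\nu^*,A^*]$ of intercepts and slopes. A *normal* respondent has ability $\theta\sim F$ and responses
$$u\mid\theta\sim\mathrm{Ber}\big(g(M^*z(\theta))\big).$$
Denote the marginal law of $u$ by $P_{M^*,F}$. The logistic link gives the 1PLM, the two-parameter model and its multidimensional version. The normal ogive link is also allowed. For a known constant $L$, we assume the following.

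- **(A1)** Every row of $M^*$ has norm at most $L$, and $A^{*\top}A^*\succeq (J/L)\,\mathrm{Id}$.
- **(A2)** $F$ has a density bounded by $L$, and $\int\|\theta\|^2dF\le L$.

The observed patterns $u_1,\dots,u_I$ are i.i.d. from
$$(1-\varepsilon)P_{M^*,F}+\varepsilon H, \tag{1.1}$$
where $H$ is any distribution on $\{0,1\}^J$. Respondents drawn from $H$ are called *aberrant*. None of $\varepsilon$, $F$ and $H$ is known. Because $F$ describes only the normal respondents, the chance of being aberrant may depend on ability.

The ability scale is determined only up to an affine map. We therefore evaluate $\hat M=[\hat\nu,\hat A]$ after linking:
$$\mathrm{RMSE}(\hat M,M^*)=\min_{t\in\mathbb R^K,\;G\in\mathbb R^{K\times K}}\frac{\|[\hat\nu+\hat At,\ \hat AG]-M^*\|}{\sqrt J}
=\frac{\|(\mathrm{Id}-P)[\nu^*-\hat\nu,\ A^*]\|}{\sqrt J}. \tag{1.2}$$
Here $P$ projects onto the column space of $\hat A$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

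Throughout, $\alpha\in(0,1/2)$ and an integer $r\ge1$ are fixed. The symbols $C$ and $c$ denote positive constants depending only on $(K,L,g,\alpha,r)$. Let $B_R$ be the closed ball of radius $R$ about the origin in $\mathbb R^K$. For $R\ge1$, $t>0$ and any unit vector $y=(y_0,y')\in\mathbb R^d$,
$$F\{\theta\in B_R:\ |y^\top z(\theta)|\le t\}\le C_R\,t, \tag{1.3}$$
where $C_R$ also depends on $R$. Indeed, if $\|y'\|\ge1/(4R)$, the set lies in a slab of width $8Rt$. Otherwise $|y^\top z|>1/2$ on $B_R$.

## 2 Robust Estimation

The first stage finds a calibration whose total error over all items is bounded when $I\gtrsim J$. The second reduces the part of that error caused by contamination to order $\varepsilon$.

### 2.1 Initial Estimation

The linear predictors $M^*z(\theta_i)$ of normal respondents lie in a $K$-dimensional affine subspace. We estimate each predictor and then look for that subspace.

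Put $\delta=\alpha^2/80$ and $R_0=\max(1,\sqrt{L/\delta})$. Let $\tilde g$ equal $g$ on $\{|t|\le L\sqrt{1+R_0^2}\}$ and continue along the tangent lines outside this interval. Then $c_0\le\tilde g'\le1$ for a constant $c_0>0$. Define the strongly convex losses
$$\ell_i(\eta)=\sum_{j=1}^J\int_0^{\eta_j}\{\tilde g(t)-u_{ij}\}\,dt,\qquad\eta\in\mathbb R^J.$$

Consider a matrix with at most $n$ rows, $J$ columns and independent centered entries bounded by $1$. For an absolute constant $C_0$, its squared operator norm is at most $C_0(n+J)$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). Set
$$k=\Big\lceil\frac{d+4(d+1)/c_0^2}{\delta}\Big\rceil,\qquad \Lambda=(k+d)C_0(n+J),\qquad \rho^2=\frac{4(d+1)\Lambda}{c_0^2\delta n}.$$

**Algorithm 1: Initial estimation from $n$ respondents**

1. Set all weights $w_i=1$. Choose any subspace $\mathcal S\subset\mathbb R^J$ of dimension $\min(k,J)$.
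2. Compute $\eta_i=\arg\min_{\eta\in\mathcal S}\ell_i(\eta)$ and $\hat\xi_i=u_i-\tilde g(\eta_i)$. Let $(\lambda_+,v_+)$ be the top eigenpair of $\sum_iw_i\hat\xi_i\hat\xi_i^\top$. If $\lambda_+\le\Lambda$, go to step 4.
3. Let $(\lambda_-,v_-)$ be the bottom eigenpair of $\Sigma=\sum_iw_i\eta_i\eta_i^\top$ restricted to $\mathcal S$. Perform one of the following, then return to step 2.
   - *Exchange.* If $\lambda_-\le\lambda_+/2$, replace $\mathcal S$ by $(\mathcal S\cap v_-^\perp)+\mathrm{span}(v_+)$.
   - *Filter.* Otherwise, put $\tau_i=\eta_i^\top\Sigma^\dagger\eta_i$, where $\dagger$ denotes the pseudoinverse. Multiply each positive $w_i$ by $1-\tau_i/\max_{l:w_l>0}\tau_l$.
4. Say that an affine subspace *covers* $i$ if its distance from $\eta_i$ is at most $(d+1)\rho$. Among the affine hulls of at most $d$ of the $\eta_i$, select $\lceil4/\alpha\rceil$ in succession, each covering as many still uncovered respondents as possible.
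5. Enlarge each selected hull to dimension $K$ if necessary. Report it as $[\hat\nu,\hat A]$, where $\hat\nu$ is its point nearest the origin and $\hat A/\sqrt J$ is an orthonormal basis of its directions.

### 2.2 Divergence-Based Refinement

Let $M_0=[\nu_0,A_0]$ be the first matrix reported by Algorithm 1. We search over $M=M_0+X$, with $X$ in the convex set
$$\mathcal X=\{X\in\mathbb R^{J\times d}:A_0^\top X=0,\ \|X\|\le\rho_1\}.$$
The constants $\rho_1,R,\kappa,s,\omega$ in this subsection depend only on $(K,L,g,\alpha,r)$. They are fixed in the proof of Theorem 3.2.

For a working matrix $M=[\nu,A]$, write $p(\theta)=g(Mz(\theta))$. Let $\hat\theta(u)$ minimize the strictly convex function
$$\theta\mapsto\sum_j\int_0^{(Mz(\theta))_j}\{g(t)-u_j\}\,dt$$
over $B_{R+r+3}$. For the logistic link, this is the constrained maximum likelihood estimate. Fix a smooth function $\chi:\mathbb R^K\to[0,1]$ that equals $1$ on $B_R$ and vanishes when $\|\theta\|\ge R+1$. The residual score of a pattern is
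$$x(u)=\chi(\hat\theta)\,\{u-p(\hat\theta)\}\,z(\hat\theta)^\top.$$
We regard $x(u)$ as a vector in $\mathbb R^{Jd}$. Its norm is at most $C\sqrt J$.

For a standard normal observation $x$, the DPD weight is proportional to $\exp(-\beta\|x\|^2/2)$. We replace the scalar $\beta$ by a matrix:
$$w_Q(x)=\exp(-x^\top Qx),\qquad Q\succeq0,\quad\operatorname{tr}Q\le\kappa\le1/2.$$
The trace bound keeps the weights of most normal respondents near $1$, while $Q$ can concentrate on the directions in which the sample is aberrant.

We calibrate the weights by simulation. For each respondent in a batch of size $n$, put $u_i^{(0)}=u_i$ and draw successively
$$u_i^{(l)}\sim\mathrm{Ber}\big(p(\hat\theta(u_i^{(l-1)}))\big),\qquad l=1,\dots,r.$$
With $x_i^{(l)}=x(u_i^{(l)})$, define
$$D_if=\sum_{l=0}^r(-1)^l\binom rl f(x_i^{(l)}),\qquad \mathbb Df=\frac1n\sum_{i=1}^nD_if.$$

The quantity $\Phi(Q)=-\mathbb Dw_Q$ measures the discrepancy between data and model. For $r=1$, it is the mean simulated weight minus the mean observed weight. Its gradient is $\Gamma(Q)=\mathbb D[w_Q(x)xx^\top]$. We do not need to maximize $\Phi$. It suffices to reach the approximate stationarity condition
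$$\kappa\,\lambda_{\max}(\Gamma(Q))\le\operatorname{tr}\{\Gamma(Q)Q\}+\kappa/\sqrt n. \tag{2.1}$$

**Algorithm 2: Estimation with a matrix-valued hyperparameter**

1. Obtain $M_0$ from the first $\lceil I/2\rceil$ respondents, and set $X=0$.
2. From the remaining respondents, form disjoint batches of sizes $n_t=\lfloor(1-\omega)\omega^{N-t}\lfloor I/2\rfloor\rfloor$, $t=1,\dots,N$. Here $N$ is the largest integer for which $n_1\ge J$, or $0$ if there is none.
3. For $t=1,\dots,N$, use batch $t$, with $n=n_t$ and $M=M_0+X$, as follows.
   - Compute all $x_i^{(l)}$. Set $b=1+\max_{i,l}\|x_i^{(l)}\|^2$ and $Q=0$.
   - Until (2.1) holds, replace $Q$ by $Q+(\kappa vv^\top-Q)/(2^rb^2\sqrt n)$, where $v$ is a top unit eigenvector of $\Gamma(Q)$.
   - Replace $X$ by the projection of $X+s\,\mathbb D[w_Q(x)x]$ onto $\mathcal X$.
4. Output $\hat M=M_0+X$.

In statements about running time, an eigendecomposition or a convex minimization in a bounded number of variables counts as one step.

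## 3 Properties of the Robust Estimator

### 3.1 Accuracy of the Initial Estimator

The first stage works even when normal respondents are a small minority.

**Theorem 3.1.** *Assume (A1), (A2) and $\varepsilon\le1-\alpha$. Algorithm 1 takes polynomially many steps, and with probability at least $1-Ce^{-cn}$ the following hold.*

*(a) All but at most $\alpha^2n/16$ of the normal respondents satisfy*
$$\|\eta_i-M^*z(\theta_i)\|/\sqrt J\le C(J^{-1/2}+n^{-1/2}).$$

*(b) Some reported matrix has RMSE at most $C(J^{-1/2}+n^{-1/2})$. If $\varepsilon\le1/2-\alpha$, the first reported matrix does.*

**Proof.** Let $\mathcal R$ be the set of normal respondents with $\theta_i\in B_{R_0}$. For $i\in\mathcal R$, put $z_i=z(\theta_i)$, $\eta_i^*=M^*z_i$ and $\xi_i=u_i-\tilde g(\eta_i^*)$. Since $\tilde g(\eta_i^*)=g(\eta_i^*)$, the entries of the $\xi_i$ are conditionally independent and centered.

By (1.3), choose a constant $t_0>0$ with $C_{R_0}t_0\le\delta$. With probability at least $1-Ce^{-cn}$:

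- (i) $\|\sum_{\mathcal R}\xi_i\xi_i^\top\|_{\rm op}\le C_0(n+J)$;
- (ii) $|\mathcal R|\ge(1-\varepsilon-2\delta)n$, and at most $2\delta n$ normal respondents lie outside $\mathcal R$;
- (iii) for every unit $y$, at most $2\delta n$ members of $\mathcal R$ have $|y^\top z_i|\le t_0$.

Statement (ii) follows from the Markov and Hoeffding inequalities, and (iii) from the Vapnik–Chervonenkis inequality for slabs. We work on this event.

*Termination.* Optimality of $\eta_i$ gives $\hat\xi_i\perp\mathcal S$, so $v_+\perp\mathcal S$ in step 3. After an exchange, the new subspace contains
$$\eta_i+\langle v_+,\hat\xi_i\rangle v_+-\langle v_-,\eta_i\rangle v_-.$$
Because $\tilde g'\le1$, the objective $\sum_iw_i\min_{\mathcal S}\ell_i$ falls by at least $(\lambda_+-\lambda_-)/2>\Lambda/4$. This objective lies in $[-nJ/(2c_0),0]$, so at most $Cn$ exchanges occur consecutively. Each filter step sets a positive weight to zero, so there are at most $n$ of them. Step 4 examines $O(n^d)$ hulls. This argument does not use (i)–(iii).

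*An error bound.* At any pass, put $e_i=\eta_i-\eta_i^*$ and $E^2=\sum_{\mathcal R}w_i\|e_i\|^2$. Since $\tilde g'\ge c_0$,
$$c_0E^2\le\sum_{\mathcal R}w_i\langle\xi_i-\hat\xi_i,e_i\rangle.$$
The $e_i$ lie in a common subspace of dimension at most $k+d$. By (i) and Cauchy–Schwarz, the terms with $\xi_i$ contribute at most $\sqrt\Lambda\,E$. The projections of the $e_i$ onto $\mathcal S^\perp$ lie in a subspace of dimension at most $d$. Hence the terms with $\hat\xi_i$ contribute at most $\sqrt{d\lambda_+}\,E$. It follows that
$$E^2\le2(d+1)c_0^{-2}\max(\Lambda,\lambda_+). \tag{3.1}$$

*The filter spares normal respondents.* At a filter step, $\sum_iw_i\tau_i=k$. Let $U$ have rows $\sqrt{w_i}\,\eta_i^\top(\Sigma^\dagger)^{1/2}$ for $i\in\mathcal R$, so that $\|U\|_{\rm op}\le1$. Replacing $\eta_i$ by $\eta_i^*$ gives a matrix of rank at most $d$, at squared Frobenius distance at most $E^2/\lambda_-$ from $U$. The Eckart–Young theorem and (3.1) yield
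$$\sum_{\mathcal R}w_i\tau_i=\|U\|^2\le d+E^2/\lambda_-\le d+4(d+1)/c_0^2\le\delta k.$$
Thus at most a fraction $\delta$ of the weight removed in each step comes from $\mathcal R$. Consequently $\sum_{\mathcal R}(1-w_i)\le\delta n$ throughout.

At termination, at most $2\delta n$ members of $\mathcal R$ have $w_i<1/2$. By (3.1), at most $\delta n$ others have $\|e_i\|>\rho$. So the set
$$\mathcal G=\{i\in\mathcal R:\|e_i\|\le\rho\}$$
omits at most $5\delta n$ normal respondents, and $|\mathcal G|\ge(1-\varepsilon-5\delta)n\ge\alpha n/2$. Since $\rho\le C\sqrt{1+J/n}$, this proves (a).

*Selection.* By (iii), the vectors $z_i$, $i\in\mathcal G$, span $\mathbb R^d$. Choose $d$ of them with the largest absolute determinant. By Cramer's rule, each $z_i$ with $i\in\mathcal G$ is a combination of these with coefficients in $[-1,1]$. The coefficients sum to $1$, because every first coordinate is $1$. The affine hull of the corresponding $\eta_i$ therefore covers all of $\mathcal G$.

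If more than $\alpha n/4$ members of $\mathcal G$ remained uncovered after step 4, every selection would have covered more than $\alpha n/4$ new respondents. This is impossible. Hence some selected hull covers at least
$$\frac{\alpha n}{4\lceil4/\alpha\rceil}\ge4\delta n$$
members of $\mathcal G$. If $\varepsilon\le1/2-\alpha$, the first hull covers at least $2|\mathcal G|-n\ge4\delta n$ of them.

Let $\mathcal G'$ be the part of $\mathcal G$ covered by such a hull. For $i\in\mathcal G'$,
$$\|(\mathrm{Id}-P)[\nu^*-\hat\nu,A^*]z_i\|\le(d+2)\rho.$$
By (iii), $\sum_{\mathcal G'}z_iz_i^\top\succeq(|\mathcal G'|t_0^2/2)\,\mathrm{Id}$. Summing the squared inequalities bounds (1.2) by $C\rho/\sqrt J$, which proves (b). ∎

### 3.2 Error of the Final Estimator

The following is the main result.

**Theorem 3.2.** *Assume (A1), (A2) and $\varepsilon\le1/2-\alpha$. The constants in Algorithm 2 can be chosen, depending only on $(K,L,g,\alpha,r)$, so that it takes polynomially many steps and, for all $I$, $J$ and $H$,*
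$$\mathbb E\,\mathrm{RMSE}(\hat M,M^*)\le C\Big(\frac{\varepsilon}{\sqrt J}+\frac1{\sqrt I}+J^{-(r+1)/2}\Big).$$

**Proof.** *Running time.* Along the segment from $Q$ to $\kappa vv^\top$, the second derivative of $\Phi$ is at most $2^r\kappa^2b^2$ in absolute value. If (2.1) fails, the initial slope exceeds $\kappa/\sqrt n$. Each update then increases $\Phi$ by at least $\kappa/(2^{r+1}b^2n)$. Since $|\Phi|\le2^r$ and $b\le CJ$, a batch requires at most $CJ^2n$ updates.

*Reductions.* Strong convexity gives $\|\eta_i\|\le\sqrt J/c_0$, and hence $\|\nu_0\|\le\sqrt J/c_0$. The RMSE of $\hat M$ is therefore always at most $C$. We may thus assume that $J$ exceeds a large constant. We may also condition on the event of Theorem 3.1, whose complement contributes at most $Ce^{-cI}$. If $N=0$, then $I\le CJ$ and Theorem 3.1 already gives the claim. Assume $N\ge1$, so that $I\ge2J$.

*Choice of scale.* With $P=A_0A_0^\top/J$, Theorem 3.1 gives
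$$\|(\mathrm{Id}-P)[\nu^*-\nu_0,A^*]\|\le C.$$
Put $G=A_0^\top A^*/J$ and $t=A_0^\top\nu^*/J$. For large $J$, the singular values of $G$ lie in $[1/(2\sqrt L),L]$, and $\|t\|\le L$. On the ability scale $t+G\theta$, the true parameter is
$$M'=[\nu^*-A^*G^{-1}t,\ A^*G^{-1}].$$
Since $A_0^\top M'=A_0^\top M_0$, the difference $X^*=M'-M_0$ equals $(\mathrm{Id}-P)X^*$. Its norm is therefore bounded by a constant, which we take as $\rho_1$. Thus $X^*\in\mathcal X$, and
$$\mathrm{RMSE}(M_0+X,M^*)\le C\|X-X^*\|/\sqrt J. \tag{3.2}$$

From now on, $M^*$, $F$ and $\theta$ refer to the new scale. Condition (A2) holds there with a larger constant. Fix $R\ge1$ large enough that this forces $F(B_R)\ge1/2$. Every matrix $[\nu,A]$ in $M_0+\mathcal X$, including $M^*$, has bounded rows and satisfies $A^\top A\succeq J\,\mathrm{Id}$.

*Two lemmas.* Condition on the earlier batches. The working matrix $M$ is then fixed, and we put $\Delta=M^*-M$. For $V,Y\in\mathbb R^{Jd}$ with $\|V\|\le1$, define
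$$f_1(x)=\langle V,x\rangle e^{\mathrm i\langle Y,x\rangle},\qquad f_2(x)=\langle V,x\rangle^2e^{\mathrm i\langle Y,x\rangle}.$$
Write $C_Y$ for any bound of the form $C(1+\|Y\|)^C$. Call a random vector $x$ *sub-Gaussian* if $\mathbb E\exp(\langle V,x\rangle^2/C)\le2$ whenever $\|V\|\le1$. The Appendix proves the following statements.

**Lemma A.** *Let $J$ exceed a sufficiently large constant.*

*(a) For every $\theta$, $x(u)$ is sub-Gaussian under both $\mathrm{Ber}(g(M^*z(\theta)))$ and $\mathrm{Ber}(p(\theta))$.*

*(b) There are constants $0<c_1\le C_1$ and a vector $\mu$ with $\|\mu\|\le C_1\|\Delta\|$ and $\langle\mu,\Delta\rangle\ge c_1\|\Delta\|^2$ such that, for a normal respondent and all $V,Y$,*
$$\begin{aligned}
|\mathbb ED_if_1-\langle V,\mu\rangle|&\le C\|Y\|\|\Delta\|+C_Y\big(J^{-1/2}\|\Delta\|+J^{-r/2}\big),\\
|\mathbb ED_if_2|&\le C_Y\big(\|\Delta\|+J^{-r/2}\big).
\end{aligned}$$

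**Lemma B.** *If $x_1,\dots,x_n\in\mathbb R^{Jd}$ are i.i.d. and sub-Gaussian, and $n\ge J$, then for $l=1,2$,*
$$\mathbb E\sup_{\|V\|\le1,\,Y}\frac{|n^{-1}\sum_if_l(x_i)-\mathbb Ef_l(x_1)|}{(1+\|Y\|)^2}\le C\sqrt{J/n}.$$

*Normal and simulated patterns.* Let $\hat\varepsilon$ be the proportion of aberrant respondents in the batch. Write $\mathbb D=\mathbb A+\mathbb G$, where
$$\mathbb Af=\frac1n\sum_{i\text{ aberrant}}f(x_i^{(0)}).$$
By Lemma A(a), every vector entering $\mathbb G$ is sub-Gaussian. This includes the simulated vectors of aberrant respondents, which contribute $O(\varepsilon)$ to $\mathbb E\,\mathbb Gf_l$.

Apply Lemma B to $x_i^{(0)}1\{i\text{ normal}\}$ and to each simulated layer. We obtain a random variable $Z$ with $\mathbb EZ\le C\sqrt{J/n}$ such that
$$|\mathbb Gf_l-\mathbb E\,\mathbb Gf_l|\le(1+\|Y\|)^2Z$$
simultaneously for all $V$ and $Y$. Put $\zeta=\varepsilon+Z+J^{-r/2}+n^{-1/2}$.

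Now $w_Q(x)$ is the mean of $e^{\mathrm i\langle Y,x\rangle}$ over $Y\sim\mathcal N(0,2Q)$. Under this law, $\|Y\|$ has mean at most $\sqrt{2\kappa}$ and $C_Y$ has mean at most $C$. The preceding bounds are uniform in $Y$, so we may integrate them for the data-dependent $Q$. With constants that do not depend on $\kappa$, this gives
$$\|\mathbb G[w_Qx]-(1-\varepsilon)\mu\|\le C(\sqrt\kappa+J^{-1/2})\|\Delta\|+C\zeta, \tag{3.3}$$
$$\|\mathbb G[w_Qxx^\top]\|_{\rm op}\le C(\|\Delta\|+\zeta). \tag{3.4}$$

*Aberrant patterns.* This is where stationarity is used. Because $qe^{-q}\le1$ for $q\ge0$,
$$\operatorname{tr}\{\mathbb A[w_Qxx^\top]Q\}\le\hat\varepsilon,$$
whatever the aberrant responses are. Condition (2.1) turns this bound in the single direction $Q$ into a bound in all directions:
$$\lambda_{\max}(\mathbb A[w_Qxx^\top])\le\frac{\hat\varepsilon}\kappa+2\|\mathbb G[w_Qxx^\top]\|_{\rm op}+\frac1{\sqrt n}.$$
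Since $\mathbb Aw_Q\le\hat\varepsilon$, Cauchy–Schwarz and (3.4) yield
$$\|\mathbb A[w_Qx]\|\le\sqrt{\hat\varepsilon\,\{\hat\varepsilon/\kappa+C\|\Delta\|+C\zeta\}}\le\sqrt\kappa\,\|\Delta\|+C\big(\hat\varepsilon/\sqrt\kappa+\zeta\big). \tag{3.5}$$

*Contraction.* Take $s=c_1/(2C_1^2)$. Lemma A(b) and $\varepsilon\le1/2$ give
$$\|\Delta-s(1-\varepsilon)\mu\|\le(1-sc_1/4)\|\Delta\|.$$
Choose $\kappa$ small, and $J$ large, so that the coefficients of $\|\Delta\|$ in (3.3) and (3.5) sum to at most $c_1/8$. Put $\omega=1-sc_1/8$.

Projection onto $\mathcal X$ cannot increase the distance to $X^*$. Hence the iterate $X_t$ after batch $t$ satisfies
$$\mathbb E\|X_t-X^*\|\le\omega\,\mathbb E\|X_{t-1}-X^*\|+C\big(\varepsilon+\sqrt{J/n_t}+J^{-r/2}\big).$$
The definition of the batches gives $\omega^N\le CJ/I$ and $n_t\ge c\,\omega^{N-t}I$. Summing the recursion,
$$\mathbb E\|X_N-X^*\|\le C\big(\varepsilon+\sqrt{J/I}+J^{-r/2}\big).$$
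The theorem follows from (3.2). ∎

### 3.3 Minimax Optimality

No estimator improves on the first two terms, regardless of its computational cost.

**Theorem 3.3.** *Let $J\ge2K$, $L\ge2K$ and $0\le\varepsilon\le1/2$. Every estimator satisfies*
$$\sup_{M^*,F,H}\mathbb E\,\mathrm{RMSE}(\hat M,M^*)\ge c\Big(\frac\varepsilon{\sqrt J}+\frac1{\sqrt I}\Big),$$
*where the supremum is taken under (A1) and (A2). Consequently, Algorithm 2 attains the minimax rate whenever, in addition, $\varepsilon\le1/2-\alpha$ and $I\le J^{r+1}$.*

**Proof.** Let $F$ be uniform on $[-1/2,1/2]^K$. Arrange the items in $J'=\lfloor J/2\rfloor$ pairs. Give both items of a pair the same standard basis vector as slope, cycling through the $K$ basis vectors. Give any leftover item zero parameters. The resulting slope matrix satisfies $A^\top A\succeq J\,\mathrm{Id}/(2K)$.

For $\sigma\in\{\pm1\}^{J'}$ and $0\le h\le1$, let $\nu_\sigma$ have entries $(h\sigma_l,-h\sigma_l)$ on pair $l$. Put $M_\sigma=[\nu_\sigma,A]$. Then (A1) and (A2) hold, and $A^\top\nu_\sigma=0$. We claim that, for every $\hat M$,
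$$\mathrm{RMSE}(\hat M,M_\sigma)+\mathrm{RMSE}(\hat M,M_{\sigma'})\ge c\|\nu_\sigma-\nu_{\sigma'}\|/\sqrt J. \tag{3.6}$$

Let $P_A$ project onto the columns of $A$, and let $P$ be as in (1.2). If $\|(\mathrm{Id}-P)P_A\|_{\rm op}>1/2$, both errors exceed $(8K)^{-1/2}$, which suffices. Otherwise $P$ has rank $K$ and $\|P(\mathrm{Id}-P_A)\|_{\rm op}\le1/2$. Then
$$\|(\mathrm{Id}-P)(\nu_\sigma-\nu_{\sigma'})\|\ge\|\nu_\sigma-\nu_{\sigma'}\|/2,$$
and (3.6) follows from the triangle inequality.

By convexity, the Kullback–Leibler divergence between $P_{M_\sigma,F}$ and $P_{M_{\sigma'},F}$ is at most $C\|\nu_\sigma-\nu_{\sigma'}\|^2$.

For the sampling term, fix $H$ and take $h=c/\sqrt I$ with $c$ small. Samples under sign vectors that differ in one coordinate are then within total variation $1/2$. Let $\hat\sigma$ minimize $\mathrm{RMSE}(\hat M,M_\sigma)$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), $\hat\sigma$ has expected Hamming error at least $J'/4$ under some $\sigma$. For that $\sigma$, $\mathbb E\|\nu_{\hat\sigma}-\nu_\sigma\|\ge ch\sqrt J$, and (3.6) gives the bound $c/\sqrt I$.

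For the contamination term, we use the two-point argument of Chen et al. (2018). Take $\sigma'=-\sigma$ and $h=c\varepsilon/\sqrt J$. By Pinsker's inequality, the two uncontaminated laws $P_1,P_2$ are within total variation $\varepsilon$. The measure $(1-\varepsilon)\max(P_1,P_2)$ thus has mass at most $1$. Completing it to a probability measure gives a law of the form (1.1) under both parameters. Now (3.6) gives the bound $c\varepsilon/\sqrt J$. ∎

### 3.4 Influence Function

A short calculation, in the spirit of He and Simpson (1993), shows the limit of scalar tuning. Consider the 1PLM with normal abilities, difficulty vector $b$, scale factor $D$ and pattern probabilities $q(u;b)$. Let $\psi$ be a differentiable estimating function with nonsingular expected Jacobian and $\sum_u\psi(b;u)q(u;b)=0$ for all $b$. Both estimating functions of Itaya and Hayashi (2025) satisfy this identity for every hyperparameter value.

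Differentiating the identity gives $\mathbb E[\mathrm{IF}(u)\,\nabla_b\log q(u;b)^\top]=\mathrm{Id}$. Each coordinate of the score is bounded by $D$. Let $P_c$ be the centering projection. Multiplying by $P_c$ and taking traces yields
$$\sup_u\frac{\|P_c\,\mathrm{IF}(u)\|}{\sqrt J}\ge\frac{1-1/J}{D}.$$
To first order in $\varepsilon$, the worst-case root-mean-square bias of the centered difficulties is therefore at least $(1-1/J)\varepsilon/D$. Algorithm 2 lies outside this class because its estimating function changes with the sample.

## 4 Conclusion and Future Directions

Under (A1) and (A2), with a contamination rate bounded away from one half and a sample size polynomial in the test length, the minimax calibration error has order $\varepsilon/\sqrt J+1/\sqrt I$. It is attainable in polynomial time without a model for the aberrant behavior or a parametric ability distribution. A long test helps because a group that pulls the calibration far in one direction also inflates the residual variance in that direction, where a matrix-valued weight can find it.

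The results have several limits. They concern rates, the constants are conservative, and no numerical study was carried out. They bound the error averaged over items, not that of each item. Contamination is counted by respondent, so Theorem 3.2 covers Scenario 1 of Itaya and Hayashi (2025), but not designs in which most respondents guess occasionally.

Unknown guessing parameters, polytomous items, exact efficiency on clean data, and samples larger than every power of $J$ remain for future work.

## Appendix A: Proof of Lemma A

Write $p^*(\theta)=g(M^*z(\theta))$, $W_\theta=\operatorname{diag}g'(Mz(\theta))$ and
$$\Pi_\theta=W_\theta A(A^\top W_\theta A)^{-1}A^\top.$$
Recall that $\|\Delta\|\le2\rho_1$. On any ball of constant radius, the entries of $p(\theta)$ lie in $[c,1-c]$, and
$$W_\theta\succeq c\,\mathrm{Id},\qquad A^\top W_\theta A\succeq cJ\,\mathrm{Id},\qquad\|\Pi_\theta\|_{\rm op}\le C.$$
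Constants that bound a derivative or a moment may depend on its order. Only finitely many orders are used.

### A.1 Ability estimates and part (a)

Let $u\sim\mathrm{Ber}(p^*(\theta))$, $\xi=u-p^*(\theta)$ and $T=1+\|A^{*\top}\xi\|/\sqrt J$. By Hoeffding's inequality, $T$ has sub-Gaussian tails. Everything in this subsection also applies to $u\sim\mathrm{Ber}(p(\theta))$, on taking $M^*=M$.

Suppose that $\hat\theta$ lies in the interior of $B_{R+r+3}$. Then $A^\top\{u-p(\hat\theta)\}=0$. Replacing $(A,p)$ by $(A^*,p^*)$ changes this vector by at most $C\sqrt J$. Therefore
$$\big\langle A^{*\top}\{p^*(\theta)-p^*(\hat\theta)\},\,\theta-\hat\theta\big\rangle\le C\sqrt J\,T\,\|\theta-\hat\theta\|.$$
Write the left side as an integral along the segment from $\hat\theta$ to $\theta$. The integrand is nonnegative. Keeping only the part within distance $1$ of $\hat\theta$ gives the lower bound $cJ\|\theta-\hat\theta\|\min(1,\|\theta-\hat\theta\|)$. Hence
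$$\min(1,\|\hat\theta-\theta\|)\le CT/\sqrt J. \tag{A.1}$$

If $x(u)\ne0$, then $\hat\theta$ is interior, and (A.1) gives $\|p^*(\theta)-p(\hat\theta)\|\le CT$. Thus
$$|\langle V,x(u)\rangle|\le C(\|V^\top\xi\|+T),$$
with $V$ viewed as a $J\times d$ matrix. This proves (a).

By (A.1), with probability at least $1-Ce^{-cJ}$, either $\hat\theta$ lies on the boundary or $\|\hat\theta-\theta\|\le1/(r+1)$. Apply this to all $r+1$ layers. If $\|\theta\|>R+2$, all the $x_i^{(l)}$ vanish with probability at least $1-Ce^{-cJ}$. Since $|f_1|,|f_2|\le CJ$, for $f\in\{f_1,f_2\}$ we have
$$|\mathbb E(D_if\mid\theta)|\le CJ^{-r/2}\qquad\text{when }\|\theta\|>R+2. \tag{A.2}$$

### A.2 A smoothness fact

From here on, $\mathbb E_\theta$ refers to the working law $u\sim\mathrm{Ber}(p(\theta))$, and $\xi=u-p(\theta)$. Let $\theta$ range over a ball of constant radius, and let $q$ be a constant. Call a smooth function $h(\theta,S)$, $S\in\mathbb R^q$, *admissible* if it and each of its derivatives are bounded by $C_Y(1+\|S\|)^C$.

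**Fact.** *Let $h$ be admissible. Let $a_1(\theta),\dots,a_q(\theta)\in\mathbb R^J$ be smooth, and suppose that they and each of their derivatives have norm at most $C$. Then*
$$\theta\mapsto\mathbb E_\theta\,h\big(\theta,\langle a_1(\theta),\xi\rangle,\dots,\langle a_q(\theta),\xi\rangle\big)$$
*and each of its derivatives are bounded by $C_Y$.*

*Proof.* The function $h/\prod_l\cosh S_l$ and its derivatives decay exponentially in $S$. Fourier inversion gives
$$h(\theta,S)=2^{-q}\sum_{\sigma\in\{\pm1\}^q}\int\hat h(\theta,y)\,e^{(\sigma+\mathrm iy)^\top S}\,dy.$$
Here every $\theta$-derivative of $\hat h$ is at most $C_Y$ times any prescribed negative power of $1+\|y\|$. It thus suffices to bound, by polynomials in $\|y\|$, the $\theta$-derivatives of
$$\prod_{j=1}^J\varphi\big(t_j(\theta),p_j(\theta)\big),$$
where $t(\theta)=\sum_l(\sigma_l+\mathrm iy_l)a_l(\theta)$ and $\varphi(t,p)=pe^{t(1-p)}+(1-p)e^{-tp}$.

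Taylor's formula gives $\varphi=1+t^2\varphi_1(t,p)$, where $\varphi_1$ and its derivatives grow at most polynomially on $|\operatorname{Re}t|\le C$. Every derivative of positive order of the $j$th factor is therefore at most
$$C(1+\|y\|)^C\sum_\partial|\partial t_j|^2,$$
where $\partial$ runs over derivatives of bounded order, including order zero. These bounds sum over $j$ to a polynomial in $\|y\|$. By Hoeffding's lemma, any product of undifferentiated factors has modulus at most $\exp(\|\operatorname{Re}t\|^2/8)\le C$. Leibniz's rule completes the proof. ∎

### A.3 Expansion of the residual score

Let $\theta\in B_{R+r+2}$ and $S=A^\top\xi/\sqrt J$. The map $\theta\mapsto A^\top p(\theta)/J$ has bounded derivatives and Jacobian at least $c\,\mathrm{Id}$. By the inverse function theorem, the equation
$$A^\top\{p(\theta+e)-p(\theta)\}/J=t$$
has a solution $e(\theta,t)$ for $t$ in a ball of constant radius. This solution has bounded derivatives, with $e(\theta,0)=0$ and $\|e\|\le1/2$.

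Extend $e$ to all $t$ by multiplying it by a smooth cutoff equal to $1$ near $0$. Put $\vartheta(\theta,S)=\sqrt J\,e(\theta,S/\sqrt J)$. This function is admissible. Outside an event of probability $Ce^{-cJ}$,
$$\hat\theta=\theta+\vartheta/\sqrt J,\qquad\vartheta=(A^\top W_\theta A/J)^{-1}S+O(\|S\|^2/\sqrt J). \tag{A.3}$$
The exceptional event contributes less than any power of $J$ to the moments below.

Put $v(\theta)=\chi(\theta)Vz(\theta)$. When (A.3) holds,
$$\langle V,x\rangle=\langle v(\hat\theta),\xi\rangle-\vartheta^\top\int_0^1\frac{A^\top W_{\theta+\lambda(\hat\theta-\theta)}\,v(\hat\theta)}{\sqrt J}\,d\lambda. \tag{A.4}$$
The integral is a smooth function of $(\theta,\hat\theta)$ with bounded derivatives. In the first term, replace $v(\hat\theta)$ by its Taylor polynomial of degree $r$ about $\theta$. Since $\|\xi\|\le\sqrt J$, the error is at most $C\|\vartheta\|^{r+1}J^{-r/2}$.

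Hence, up to an error $O(J^{-r/2})$ in every fixed moment norm, $\langle V,x\rangle$ is a real admissible function of $\theta$, $S$ and the statistics $\langle\partial v(\theta),\xi\rangle$. The same holds for $\langle Y,x\rangle$, with the error multiplied by $\|Y\|$.

Keeping only the leading terms of (A.3) and (A.4) also gives, in every fixed moment norm,
$$\langle V,x\rangle=\langle V,x^\circ\rangle+O(J^{-1/2}),\qquad x^\circ=\chi(\theta)(\mathrm{Id}-\Pi_\theta)\xi\,z(\theta)^\top. \tag{A.5}$$
The vector $x^\circ$ is centered and sub-Gaussian under $\mathbb E_\theta$.

### A.4 Bias under the working model

Fix $f\in\{f_1,f_2\}$. Define $m(\theta)=\mathbb E_\theta f(x(u))$ and the operator $(\mathcal B\phi)(\theta)=\mathbb E_\theta\phi(\hat\theta)$.

Say that $\phi$ has *order $l$ on $B_t$* if $|\phi|\le C_Y$ everywhere and, on $B_t$,
$$\phi=J^{-l/2}\tilde\phi+O(C_YJ^{-r/2}),$$
where $\tilde\phi$ and each of its derivatives are bounded by $C_Y$. By part (a) and Sections A.2 and A.3, $m$ has order $0$ on $B_{R+r+2}$.

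Suppose that $\phi$ has order $l$ on $B_t$, where $1<t\le R+r+2$. For $\theta\in B_{t-1}$,
$$\tilde\phi(\theta+\vartheta/\sqrt J)-\tilde\phi(\theta)=J^{-1/2}\int_0^1\vartheta^\top\nabla\tilde\phi(\theta+\lambda\vartheta/\sqrt J)\,d\lambda,$$
and the integral is admissible. By (A.3) and the Fact, $(\mathrm{Id}-\mathcal B)\phi$ has order $l+1$ on $B_{t-1}$. Iterating,
$$|(\mathrm{Id}-\mathcal B)^rm|\le C_YJ^{-r/2}\quad\text{on }B_{R+2}. \tag{A.6}$$
The same step shows that $m,\mathcal Bm,\dots,\mathcal B^{r-1}m$ all have order $0$ on $B_{R+3}$.

### A.5 Passing to the true model

Fix $\theta\in B_{R+2}$. The conditional expectation of $D_if$ given $u_i=u$ is
$$\bar D(u)=f(x(u))+\sum_{l=1}^r(-1)^l\binom rl(\mathcal B^{l-1}m)(\hat\theta(u)).$$
Its mean under $\mathbb E_\theta$ is $(\mathrm{Id}-\mathcal B)^rm(\theta)$. By (A.3), (A.5) and the last sentence of Section A.4,
$$\bar D=f(x^\circ)+\text{a constant}+O(C_YJ^{-1/2})\quad\text{in }L^2.$$

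Let $\mathcal L$ be the likelihood ratio of $\mathrm{Ber}(p^*(\theta))$ to $\mathrm{Ber}(p(\theta))$. Then
$$\mathbb E_\theta(\mathcal L-1)^2=\prod_j\Big\{1+\frac{(p_j^*-p_j)^2}{p_j(1-p_j)}\Big\}-1\le C\|\Delta\|^2.$$
Since $\mathcal L-1$ has mean zero, (A.6) and Cauchy–Schwarz give, for a normal respondent,
$$\mathbb E(D_if\mid\theta)=\mathbb E_\theta[\mathcal L\bar D]=\mathbb E_\theta[(\mathcal L-1)f(x^\circ)]+O\big(C_Y\{J^{-1/2}\|\Delta\|+J^{-r/2}\}\big).$$

For $f=f_2$, the first term on the right is $O(\|\Delta\|)$. For $f=f_1$, we have $f_1(x^\circ)=\langle V,x^\circ\rangle+O(\|Y\|)$ in $L^2$. That term is then $\langle V,\mu_\theta\rangle+O(\|Y\|\|\Delta\|)$, where
$$\mu_\theta=\chi(\theta)(\mathrm{Id}-\Pi_\theta)\{p^*(\theta)-p(\theta)\}z(\theta)^\top.$$
Integrating over $F$ and using (A.2) proves both displayed bounds of part (b), with $\mu=\int\mu_\theta\,dF$.

### A.6 Bounds on $\mu$

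The bound $\|\mu\|\le C_1\|\Delta\|$ follows from $\|\Pi_\theta\|_{\rm op}\le C$ and $g'\le1$.

For the lower bound, take $\theta\in B_{R+1}$ and put $y=\Delta z(\theta)$. By the mean value theorem, $p^*(\theta)-p(\theta)=\bar Wy$ for a diagonal matrix with
$$c\,\mathrm{Id}\preceq\bar W\preceq\mathrm{Id},\qquad|(\bar W-W_\theta)_{jj}|\le C|y_j|.$$
The rows of $A$ are bounded, so $\|(\bar W-W_\theta)A\|\le C$. Hence $\bar\Pi=\bar WA(A^\top\bar WA)^{-1}A^\top$ satisfies $\|\bar\Pi-\Pi_\theta\|_{\rm op}\le C/\sqrt J$. It follows that
$$\begin{aligned}
y^\top(\mathrm{Id}-\Pi_\theta)\bar Wy&\ge y^\top(\mathrm{Id}-\bar\Pi)\bar Wy-C\|y\|^2/\sqrt J\\
&=\min_{t\in\mathbb R^K}\|\bar W^{1/2}(y-At)\|^2-C\|y\|^2/\sqrt J.
\end{aligned}$$

Because $A_0^\top y=0$, we have $\|A^\top y\|\le\rho_1\|y\|$. The projection of $y$ onto the columns of $A$ thus has norm at most $\rho_1\|y\|/\sqrt J$. For large $J$, the last display is at least $c\|y\|^2$. Therefore
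$$\langle\mu,\Delta\rangle\ge c\int_{B_R}\|\Delta z(\theta)\|^2dF\ge c_1\|\Delta\|^2.$$
The final inequality uses $F(B_R)\ge1/2$ and (1.3), applied to each row of $\Delta$. ∎

## Appendix B: Proof of Lemma B

We use the following consequence of Bernstein's inequality and chaining (Boucheron et al., 2013, Theorem 2.10 and Lemma 13.1). Let functions $\phi_a$, one of them zero, be indexed continuously by a subset of the ball of radius $2$ in $\mathbb R^q$. Suppose that
$$\mathbb E|\phi_a-\phi_{a'}|^l\le l!\,(v\|a-a'\|)^l\,\tau^{l-2}\qquad\text{for all integers }l\ge2.$$
Then the expected supremum of the absolute difference between their empirical and true means is at most an absolute constant times $v(\sqrt{q/n}+\tau q/n)$.

Restrict first to $\|Y\|\le\lambda$, where $\lambda\ge1$, and index by $a=(V,Y/\lambda)$. Put $\tau=\sqrt{n/J}\ge1$, $t=\langle V,x\rangle$ and $T(t)=|t|\min(|t|,\tau)$. Consider the three classes
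$$te^{\mathrm i\langle Y,x\rangle},\qquad T(t)e^{\mathrm i\langle Y,x\rangle},\qquad t^2-T(t).$$

Their increments are bounded by sums of sub-Gaussian variables and products of two such variables, apart from the term $T(t)|\langle Y-Y',x\rangle|$. For that term, use $T(t)^l\le\tau^{l-2}|t|^{l+2}$ and Cauchy–Schwarz. Each class then satisfies the moment condition with $v=C\lambda$ and $q=2Jd$. Its expected supremum is therefore at most $C\lambda\sqrt{J/n}$.

The first class is $f_1$. The deviation of $f_2$ is at most the sum of the deviations of the other two classes and
$$2\,\mathbb E\{t^2-T(t)\}\le2\,\mathbb E|t|^3/\tau\le C\sqrt{J/n}.$$
Finally, split the range of $Y$ into the unit ball and the shells $\lambda/2<\|Y\|\le\lambda$, for $\lambda=2,4,\dots$. After division by $(1+\|Y\|)^2$, the resulting bounds $C\lambda^{-1}\sqrt{J/n}$ sum to $C\sqrt{J/n}$. ∎
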